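\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Generalized Linearizations in Ansatz Spaces of\\ Matrix Polynomials of Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Bora proved that if $P(\lambda)$ is an $m\times n$ matrix polynomial with $m\ge n$, then every pencil of full $Z$-rank in the ansatz space $\LL_1(P)$ is a strong generalized linearization from which the complete eigenstructure of $P$ can be recovered. We study $\LL_1(P)$ with neither the shape nor the rank hypothesis, for nonzero $P$ of grade $k\ge2$ and nonzero ansatz vectors. For $m<n$ we determine which pencils of full $Z$-rank are strong generalized linearizations. We also construct a subspace of dimension $k+k(k-1)m^2$ in which almost every pencil is one, with rules for recovery and trimming. For every shape, we give a necessary and sufficient rank criterion for a Kronecker form of any normal rank to occur in $\LL_1(P)$. For strong generalized linearizations, three conditions on the minimal indices are necessary. They are sufficient for every $P$ if $m\ge n$, and for an open dense set of the polynomials with any given eigenstructure if $m<n$. The last restriction cannot be dropped: for rational data with $m<n$, deciding occurrence is polynomial-time equivalent to symbolic determinant identity testing, already for quadratic polynomials of full row rank.
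\end{abstract}

\section{Introduction}

The complete eigenvalue problem for an $m\times n$ matrix polynomial $P(\lambda)=\sum_{i=0}^k\lambda^iA_i$ asks for its finite and infinite elementary divisors and its left and right minimal indices and bases. It is normally solved by passing to a matrix pencil. A large supply of candidates is the vector space
\begin{equation}\label{L1}
\LL_1(P)=\{L(\lambda)=\lambda X+Y:\ L(\lambda)(\Lambda_k(\lambda)\otimes I_n)=v\otimes P(\lambda),\ v\in\F^k\},
\end{equation}
where $\Lambda_k(\lambda)=[\lambda^{k-1},\dots,\lambda,1]^T$ and $v$ is called the ansatz vector. The space $\LL_2(P)$ consists of the transposes of the pencils in $\LL_1(P^T)$.

These spaces were introduced in \cite{MMMM} for regular polynomials. In that case a pencil in $\LL_1(P)$ is a strong linearization exactly when a constant matrix attached to it, the $Z$-matrix, has full rank. For square singular polynomials, it was shown in \cite{DDM09} that full $Z$-rank is sufficient but not necessary, and that it permits the recovery of minimal indices and bases. Fa{\ss}bender and Saltenberger \cite{FS} factored the pencils of $\LL_1(P)$ through the companion form and characterized full $Z$-rank by left null vectors. Das and Bora \cite{DB} extended the theory to rectangular polynomials by means of generalized linearizations, or g-linearizations. They proved that if $m\ge n$, then a pencil in $\LL_1(P)$ with $v\ne0$ and full $Z$-rank is a strong g-linearization, that almost every pencil is of this kind, and that such pencils can be trimmed to strong linearizations \cite[Theorems 3.7, 3.12, 5.6]{DB}. For $m<n$ they use $\LL_2(P)$ instead. More recently, Dopico and Noferini \cite{DN} treated the $k$-parameter family $\mathbb{DL}(P)\subseteq\LL_1(P)$ for singular $P$. Under an eigenvalue exclusion hypothesis, its members have the elementary divisors and minimal indices of $P$, together with extra minimal indices equal to zero.

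The purpose of this paper is to remove the two hypotheses of the theorem of Das and Bora, namely $m\ge n$ and full $Z$-rank. We assume throughout that $P\ne0$ and $k\ge2$, and we consider pencils with $v\neq0$.

We begin with the shape. For $m<n$ the theorem fails as it stands, unless $P$ has full row rank and no eigenvalues. Theorem~\ref{thm:fullZ} gives the condition that has to be added, which is necessary and sufficient among pencils of full $Z$-rank. Theorem~\ref{thm:subspace} then shows that genericity, recovery and trimming hold for every broad polynomial on an explicit subspace of $\LL_1(P)$. In general this subspace is built from right null vectors of $P$. If $A_k$ has full row rank, it can be written down from the coefficients.

We then ask which Kronecker forms occur in $\LL_1(P)$, with no assumption on the shape, the $Z$-rank or the normal rank. Theorem~\ref{thm:criterion} answers this by two independent rank conditions, and Theorem~\ref{thm:dense} identifies the part of the answer that is dictated by the eigenstructure of $P$. For strong g-linearizations, our main result, Theorem~\ref{thm:main}, reduces the answer to three conditions on minimal indices. This holds for all $P$ when $m\ge n$, and for an open dense set of the polynomials with a given eigenstructure when $m<n$. Theorem~\ref{thm:hard} shows that the difference between the two shapes is real. For $m<n$ the eigenstructure does not determine the answer, and the problem is as hard as deciding whether a space of matrices has a nonsingular member.

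The inequalities that we use go back to Heymann's work on feedback \cite{Hey}, and appear as weighted dominance in the theory of Kronecker modules \cite{SS}. They belong to the row completion problem for pencils, which is solved in \cite{DS}; see also \cite{ABMR}. Testing such relations through generic homomorphisms follows Han \cite{Han}. Completion theory compares pencils only up to strict equivalence. The additional problem here is to satisfy the ansatz equation for the given polynomial, and this is where the two shapes differ.

\section{Definitions and notations}\label{sec:defs}

The field $\F$ is $\mathbb R$ or $\mathbb C$. The polynomial $P\neq0$ is $m\times n$, of grade $k\ge2$ and normal rank $r$. Its right minimal indices are $\epsilon_1\le\dots\le\epsilon_{n-r}$, and $\eta$ is the list of its left minimal indices. Eigenvalues are taken in $\mathbb C\cup\{\infty\}$. The \emph{eigenstructure} consists of the elementary divisors and the minimal indices. ``Almost every'' means outside a proper algebraic subset, and $\sim$ denotes strict equivalence. All results carry over to $\LL_2(P)$ by transposition.

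\begin{definition}[\cite{DB}]
Let $I_{m,n}$ be the $m\times n$ matrix with ones on the main diagonal and zeros elsewhere. A $km\times kn$ pencil is a \emph{g-linearization} of $P$ if it is unimodularly equivalent to $P\oplus(I_{k-1}\otimes I_{m,n})$. It is a \emph{strong} one if, in addition, its reversal is a g-linearization of $\lambda^kP(1/\lambda)$.
\end{definition}

By the Smith form, the strong g-linearizations are the $km\times kn$ pencils of normal rank $r+(k-1)\min(m,n)$ with the finite and infinite elementary divisors of $P$.

Put $\ell=m+(k-1)n$ and $\Lambda=\Lambda_k\otimes I_n$. The first companion form is the $\ell\times kn$ pencil
\[
C=C_P=\begin{bmatrix}A\\ H\end{bmatrix},\qquad
\begin{aligned}
A&=[\lambda A_k+A_{k-1},\ A_{k-2},\ \dots,\ A_0],\\
H&=\lambda[0\ \ I_{(k-1)n}]-[I_{(k-1)n}\ \ 0].
\end{aligned}
\]
It satisfies $A\Lambda=P$ and $H\Lambda=0$. We use the following facts from \cite[Section 5]{DDM14}. The pencil $C$ is a strong linearization of $P$. Its right minimal bases are $\{\Lambda x_i\}$, where $\{x_i\}$ is a right minimal basis of $P$, so its right minimal indices are $\epsilon_i+k-1$. Its left minimal indices are $\eta$, and the first $m$ entries of the vectors in a left minimal basis of $C$ form a left minimal basis of $P$.

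For square polynomials, the next lemma is essentially \cite[Theorem 1]{FS}.

\begin{lemma}\label{lem:factor}
Let $M$ be a pencil with $kn$ columns and $V$ a constant matrix. Then $M\Lambda=VP$ if and only if $M=[V\ \ B]\,C$ for a constant matrix $B$, which is then unique.
\end{lemma}

\begin{proof}
Suppose that $M\Lambda=VP$. There is a unique $B$ for which the first $k-1$ block columns of the constant term of $R=M-VA-BH$ vanish. The remaining block columns of the two coefficients of $R$ multiply distinct powers of $\lambda$ in $R\Lambda=0$. Hence $R=0$. The converse is clear.
\end{proof}

Thus the pencils in $\LL_1(P)$ are
\begin{equation}\label{TC}
L=TC,\qquad T=[v\otimes I_m\ \ B]\in\F^{km\times\ell}.
\end{equation}
If $v\ne0$ and $Gv=e_1$ with $G$ nonsingular, then $(G\otimes I_m)T=\left[\begin{smallmatrix}I_m&*\\0&-Z\end{smallmatrix}\right]$, where $Z$ is the $Z$-matrix of \cite{DB}. So $L$ has \emph{full $Z$-rank} exactly when $T$ has full rank. We write $\theta:\F^\ell\to\F^{(k-1)n}$ for the projection onto the last coordinates and $\mathcal W=\F^m\oplus0$ for its kernel. Note that $\theta C=H$.

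For a matrix polynomial $Q$, let $\mathcal V(Q)$ be the span of the columns of all its coefficients, and put $h(Q)=\dim\mathcal V(Q)$. This is the normal rank of $Q$ plus the number of its positive left minimal indices. We have $\mathcal V(C)=\mathcal V(P)\oplus\F^{(k-1)n}$. For a pencil $M=\lambda X+Y$ and a subspace $U$, we put $M[U]=XU+YU$.

Let $\Pi_a$ be the space of polynomials in $z$ of degree less than $a$. The Kronecker block with left minimal index $a\ge0$, called a \emph{left block}, is
\[
\E_a(\lambda):\Pi_a\to\Pi_{a+1},\qquad f\mapsto(\lambda-z)f .
\]
The \emph{right block} with right minimal index $c$ is $\E_c^T:\Pi_{c+1}^*\to\Pi_c^*$. Every pencil is strictly equivalent to a direct sum of left blocks, right blocks and a regular part \cite[Chapter XII]{Gan}. If $\sum_j\lambda^ju_{ij}$, $i=1,2,\dots$, is a right minimal basis of $M$, then the coefficients $u_{ij}$ are linearly independent. For each $i$ they span the domain $U_i$ of a right block in such a decomposition, and its codomain is $M[U_i]$.

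A \emph{map} $M\to M'$ is a pair $(T,S)$ of constant matrices with $TM=M'S$. We need three standard facts about the Kronecker quiver \cite[Section 3.2]{Rin}.
\begin{itemize}
\item[(H1)] The maps $\E_a\to\E_b$ are the multiplications by polynomials of degree at most $b-a$. Their transposes are the maps $\E_b^T\to\E_a^T$.
\item[(H2)] There is no nonzero map from a right block to a regular pencil or a left block, or from a regular pencil to a left block.
\item[(H3)] For every linear functional $\psi$ on polynomials in $z$, the rule $f\mapsto\psi(f\,\cdot\,)$ is a map $\E_a\to\E_c^T$.
\end{itemize}
We write $M\succeq M'$ if there is a map $M\to M'$ with $S$ nonsingular, that is, if $M'\sim TM$ for some constant $T$.

For lists $a,b$ of nonnegative integers, we put
\[
|a|=\sum_i a_i,\qquad \sigma_t(a)=\sum_{a_i\le t}a_i,\qquad
b\trianglelefteq a\iff \sigma_t(b)\le\sigma_t(a)\ \text{ for all }t .
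\]
The list $a+j$ is obtained by adding $j$ to every entry of $a$.

\section{Generalized linearizations in $\LL_1(P)$ for broad polynomials}

\subsection{Pencils of full $Z$-rank}

Let $\mathcal R\subseteq\F^\ell$ be the sum of the codomains of the right blocks of $C$. Equivalently, $\mathcal R=C[\mathcal U]$, where $\mathcal U$ is spanned by the coefficients of a right minimal basis of $C$.

\begin{theorem}\label{thm:fullZ}
Let $m$ and $n$ be arbitrary, and let $L=TC\in\LL_1(P)$ have nonzero ansatz vector and full $Z$-rank. Then $L$ is a strong g-linearization of $P$ if and only if $\ker T\subseteq\mathcal R$.
\end{theorem}

\begin{proof}
If $m\ge n$, then $\ker T=0$ and $L$ is strictly equivalent to $C$ with zero rows appended. Both statements are then true; this is \cite[Theorem 3.7]{DB}. Let $m<n$, so that $T$ is onto.

Write $C\sim C_r\oplus C_f$, where $C_r$ collects the right blocks. If $\ker T\subseteq\mathcal R$, then $L\sim T_rC_r\oplus C_f$ with $T_r$ onto. The pencil $T_rC_r$ has full row rank at every point, including $\infty$, so it has only right blocks. Thus $L$ has the elementary divisors of $P$ and $m-r$ left minimal indices. Its normal rank is $km-(m-r)$, as required.

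Conversely, let $L$ be a strong g-linearization. The matrix $T$ induces a surjection of $\F[\lambda]$-modules
\[
\F[\lambda]^\ell/C\,\F[\lambda]^{kn}\longrightarrow\F[\lambda]^{km}/L\,\F[\lambda]^{kn}.
\]
Both modules are isomorphic to $\F[\lambda]^m/P\,\F[\lambda]^n$. A surjective endomorphism of a Noetherian module is injective. Therefore every $s\in\ker T$ has the form $s=C(\lambda)u(\lambda)$ with $u$ polynomial.

Left blocks and finite Jordan blocks have injective leading coefficients. As $s$ is constant, the components of $u$, and hence of $s$, in these blocks vanish. The same argument for the reversals shows that $s$ has no component in the infinite Jordan blocks. Hence $s\in\mathcal R$.
\end{proof}

\begin{corollary}
Let $m<n$. If $r=m$ and $P$ has no finite or infinite eigenvalue, then almost every pencil in $\LL_1(P)$ is a strong g-linearization. Otherwise almost every pencil in $\LL_1(P)$ is not one.
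\end{corollary}

\begin{proof}
Almost every pencil has $v\ne0$ and full $Z$-rank. The first case is exactly the case $\mathcal R=\F^\ell$. In the second case, let $\Phi$ be a matrix with kernel $\mathcal R$. For $T$ of rank $km$, the inclusion $\ker T\subseteq\mathcal R$ is the algebraic condition $\rank\left[\begin{smallmatrix}T\\ \Phi\end{smallmatrix}\right]\le km$. It does not hold identically. Indeed, every subspace of dimension $\ell-km\geq 1$ that meets $\mathcal W$ trivially is the kernel of some $T$ in \eqref{TC}, and such a subspace can be chosen to contain a vector outside $\mathcal R\cup\mathcal W$.
\end{proof}

\subsection{A subspace of g-linearizations, recovery and trimming}

Let $m<n$ and $d=(k-1)(n-m)$. Take a right minimal basis $x_1,\dots,x_{n-r}$ of $P$ with $\deg x_i=\epsilon_i$, and write $\Lambda x_i=\sum_{j=0}^{\epsilon_i+k-1}\lambda^ju_{ij}$. Define
\begin{align*}
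U_0&=\spn\{u_{ij}:\ i\le n-m,\ j>\epsilon_i\},\\
\mathbb S(P)&=\{L\in\LL_1(P):\ L(\lambda)u\equiv0\text{ for all }u\in U_0\}.
\end{align*}
Then $\dim U_0=d$. Let $\pi=e_k^T\otimes I_n$ extract the last block of a vector. Since $\pi\Lambda x_i=x_i$, we have $\pi U_0=0$.

\begin{theorem}\label{thm:subspace}
Let $m<n$. The space $\mathbb S(P)$ has dimension $k+k(k-1)m^2$. For every $v\ne0$ it contains pencils with ansatz vector $v$, and almost all of them have full $Z$-rank. Every $L\in\mathbb S(P)$ with $v\ne0$ and full $Z$-rank is a strong g-linearization of $P$, and the following hold.
\begin{itemize}
\item[(a)] The right minimal indices of $L$ are $d$ zeros, the numbers $\epsilon_1,\dots,\epsilon_{n-m}$, and the numbers $\epsilon_i+k-1$ for $n-m<i\le n-r$.
\item[(b)] Take a right minimal basis of $L$ that contains a basis of $U_0$. The last blocks of its other $n-r$ vectors form a basis of the module of polynomial right null vectors of $P$. This basis is minimal if $r=m$, and in general it becomes minimal after column reduction.
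\item[(c)] The left minimal indices of $L$ are those of $P$. The matrix $v^T\otimes I_m$ takes each left minimal basis of $L$ to one of $P$.
\item[(d)] If the columns of a constant matrix $D$ form a basis of a complement of $U_0$, then the $km\times(n+(k-1)m)$ pencil $LD$ is a strong linearization of $P$. Its minimal indices are those of $L$ without the $d$ zeros in (a).
\end{itemize}
\end{theorem}

\begin{proof}
Write $C=\lambda X+Y$ and put $K=C[U_0]\subseteq\mathcal R$. From $C\Lambda x_i=0$ we get $Xu_{ij}=-Yu_{i,j+1}$, where the right side is zero for the largest $j$. Thus $K=YU_0$.

The vector $-\theta Yu$ consists of the first $k-1$ blocks of $u$, and the last block of each $u\in U_0$ is zero. So $\theta Y$ is injective on $U_0$. It follows that $\dim K=d$ and $K\cap\mathcal W=0$. Choose $K'$ with $\F^\ell=\mathcal W\oplus K\oplus K'$; then $\dim K'=(k-1)m$.

A pencil $TC$ as in \eqref{TC} lies in $\mathbb S(P)$ exactly when $TK=0$. So $T$ is given by $v$ on $\mathcal W$, is zero on $K$, and is arbitrary on $K'$. This gives the dimension. For $v\neq0$, full $Z$-rank means that the square matrix $T|_{\mathcal W\oplus K'}$ is nonsingular, which holds for almost every choice of $T|_{K'}$. Then $\ker T=K$, and $L$ is a strong g-linearization by Theorem~\ref{thm:fullZ}.

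(a) The pencil $L$ is strictly equivalent to $C$ with its codomain taken modulo $K$. This changes only the right blocks with $i\le n-m$. In such a block, the $k-1$ columns $u_{ij}$ with $j>\epsilon_i$ become zero. The columns $u_{i0},\dots,u_{i\epsilon_i}$, with the rows $Yu_{i1},\dots,Yu_{i\epsilon_i}$, form a block $\E_{\epsilon_i}^T$.

(b) By the proof of (a), one right minimal basis of $L$ consists of a basis of $U_0$, the vectors $\sum_{j\le\epsilon_i}\lambda^ju_{ij}$ for $i\le n-m$, and the vectors $\Lambda x_i$ for $i>n-m$. The map $\pi$ annihilates $U_0$ and sends the other vectors to $x_1,\dots,x_{n-r}$. Hence $\pi$ maps the module of polynomial right null vectors of $L$ onto that of $P$, which is free of rank $n-r$. This proves the first assertion. A column reduced basis of this module is a minimal basis. If $r=m$, the degrees of the last blocks have sum at most $|\epsilon|$ by (a), so they already form a minimal basis.

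(c) The constant injective matrix $T^T$ maps the left null space of $L$ into that of $C$, and both have dimension $m-r$. So it takes minimal bases to minimal bases and preserves degrees. The first $m$ entries of $T^Ty$ form the vector $(v^T\otimes I_m)y$.

(d) We have $L\sim[LD\ \ 0]$. Therefore $LD$ has the elementary divisors of $P$, normal rank $r+(k-1)m$, and the stated minimal indices.
\end{proof}

\begin{remark}
If $\rank A_k=m$, no null vectors of $P$ are needed. In this case $U_0$ is the space of block vectors $(w_1,\dots,w_{k-1},0)$ with
\[
\sum_{l=j}^{k-1}A_{k+j-l}\,w_l=0,\qquad j=1,\dots,k-1 .
\]
Indeed, the generators of $U_0$ satisfy these equations because the top coefficients of $Px_i$ vanish. The system is block triangular of full row rank, so its solution space has dimension $d$.
\end{remark}

\begin{remark}
If $P=[P_0\ \ 0]$ with $P_0$ regular, then $\dim\mathcal R=d$ and $K=\mathcal R$. By Theorem~\ref{thm:fullZ}, $\mathbb S(P)$ then contains all strong g-linearizations in $\LL_1(P)$ with $v\ne0$ and full $Z$-rank. So the dimension in Theorem~\ref{thm:subspace} cannot be increased in general. When $r=m$, the Kronecker form in that theorem is the one found in \cite{DN} for the $k$-parameter family $\mathbb{DL}(P)$.
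\end{remark}

\section{Kronecker forms of arbitrary pencils in $\LL_1(P)$}

From now on $m$ and $n$ are arbitrary unless stated otherwise.

\begin{definition}
A $km\times kn$ pencil $M$ \emph{occurs for $P$} if it is strictly equivalent to a pencil in $\LL_1(P)$ with nonzero ansatz vector.
\end{definition}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:criterion}
A $km\times kn$ pencil $M$ occurs for $P$ if and only if both of the following hold.
\begin{itemize}
\item[(A)] $C\succeq M$.
\item[(B)] There are $V\in\F^{km\times m}$ of rank $m$ and a matrix polynomial $N$ of degree at most $k-1$ with $MN=VP$.
\end{itemize}
In that case $M$ occurs with every prescribed nonzero ansatz vector.
\end{theorem}

\begin{proof}
Every $kn\times n$ polynomial $N$ of degree at most $k-1$ equals $S\Lambda$ for a unique constant $S$. By Lemma~\ref{lem:factor}, $MS\Lambda=VP$ holds exactly when $([V\ B],S)$ is a map $C\to M$ for some $B$. So (A) says that the vector space of maps $C\to M$ has a member with $S$ nonsingular, and (B) says that it has a member with $\rank V=m$. Both are necessary by \eqref{TC}.

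Each of the two properties fails only on an algebraic subset. So if (A) and (B) hold, one map has both properties. Given $v\neq0$, choose a nonsingular $G$ with $GV=v\otimes I_m$. Then $GMS\Lambda=v\otimes P$.
\end{proof}

For real data, the space of complex maps is the complexification of the space of real maps. So neither (A) nor (B) depends on the field, and we may verify them over $\mathbb C$.

Condition (A) involves only the eigenstructures of $P$ and $M$. After zero rows are removed from the two Kronecker forms, it asks whether $M$ can be completed by rows to a pencil strictly equivalent to $C$. Explicit inequalities for this are given in \cite{DS}. Condition (B) splits over the Kronecker blocks of $M$, as follows.

\begin{lemma}\label{lem:blocks}
Let $M$ be one Kronecker block, and let $V$ have rows $v_0^T,v_1^T,\dots$. The equation $MN=VP$ has a solution of degree at most $k-1$ if and only if
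\begin{itemize}
\item[(a)] $\bigl(\sum_{j=0}^a\lambda^jv_j\bigr)^TP(\lambda)\equiv0$, when $M=\E_a$;
\item[(b)] $\sum_iJ^iVA_i=0$, when $M=\lambda I-J$;
\item[(c)] $\sum_iJ^{k-i}VA_i=0$, when $M=I-\lambda J$;
\item[(d)] $\sum_{i=0}^kv_{j+i}^TA_i=0$ for $0\le j<c-k$, when $M=\E_c^T$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) says that $\sum_jz^jv_j^TP(\lambda)$ is divisible by $\lambda-z$. Part (b) is left division by $\lambda I-J$, and (c) follows by reversal.

In (d), let $n_{j,i}$ be the coefficient of $\lambda^i$ in row $j$ of $N$, with $n_{j,-1}=n_{j,k}=0$. The equations are
\[
n_{j,i-1}-n_{j+1,i}=v_j^TA_i,\qquad 0\le j<c,\quad 0\le i\le k .
\]
They separate into chains on which $j-i$ is constant. A chain containing all of $i=0,\dots,k$ telescopes, and it is solvable exactly when its right sides sum to zero. Every other chain has a free unknown at one end and is always solvable.
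\end{proof}

The criterion is informative even in the classical setting of \cite{MMMM}, where it also describes the singular pencils.

\begin{corollary}
Let $\F=\mathbb C$, and let $P$ be $n\times n$ and regular with $kn$ distinct finite eigenvalues $\lambda_l$. Let $y_l\neq0$ satisfy $y_l^TP(\lambda_l)=0$. A $kn\times kn$ pencil $M$ with right minimal indices $\gamma$ occurs for $P$ if and only if it has no positive left minimal index, its regular part is $\bigoplus_{l\in\mathcal J}(\lambda-\lambda_l)$ for some set $\mathcal J$, and
\[
|\gamma|+\dim\spn\{y_l:l\in\mathcal J\}\ge n .
\]
\end{corollary}

\begin{proof}
Since $C\sim\bigoplus_l(\lambda-\lambda_l)$, condition (A) says that there is a basis $(u_l)$ of $\mathbb C^{kn}$ with $M(\lambda_l)u_l=0$. Projecting this basis onto the left blocks and the regular part of $M$ shows that the first two conditions are necessary for (A). They are also sufficient: assign $\gamma_j+1$ of the eigenvalues outside $\mathcal J$ to the $j$th right block, and use Vandermonde vectors.

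Now apply Lemma~\ref{lem:blocks}. The rows of $V$ for the blocks $\E_0$ are zero, and the row for $\lambda-\lambda_l$ is any multiple of $y_l^T$. The right blocks have $|\gamma|$ rows in all. So (B) implies the inequality.

Conversely, in a block $\E_c^T$ we may take $v_j=\sum_l\lambda_l^jy_l$, summed over any set of at most $c$ indices. These rows span the same space as the chosen $y_l^T$. The $y_l$ span $\mathbb C^n$, because they are the first blocks of a basis of left eigenvectors of $C$. Hence the inequality allows us to choose $V$ of rank $n$.
\end{proof}

\subsection{The conditions imposed by the eigenstructure}

Let $\mathcal O(P)$ be the set of $m\times n$ polynomials of grade $k$ with the eigenstructure of $P$, with its Euclidean topology. The companion forms of its members are strictly equivalent, and $h$ is constant on it.

\begin{theorem}\label{thm:dense}
If a $km\times kn$ pencil $M$ occurs for $P$, then $C\succeq M$ and $h(M)\ge h(P)$. Conversely, if these two conditions hold, then the polynomials for which $M$ occurs form an open dense subset of $\mathcal O(P)$.
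\end{theorem}

\begin{proof}
Condition (B) gives $V\mathcal V(P)\subseteq\mathcal V(M)$ with $V$ injective. This proves the first assertion.

The space of maps $C_Q\to M$ has the same dimension for all $Q\in\mathcal O(P)$, so it depends continuously on $Q$. The two rank conditions in Theorem~\ref{thm:criterion} are open. This proves openness.

For density it suffices to approximate $P$, since the hypotheses hold throughout $\mathcal O(P)$. Let $TC=MS$ with $S$ nonsingular. The matrix $T$ maps $\mathcal V(C)$ onto $\mathcal V(M)$. We may change it freely on a complement of $\mathcal V(C)$, which has dimension $m-h(P)$. As $h(M)\ge h(P)$, we can arrange that $\rank T\ge m$. There are then matrices $G$ arbitrarily close to $I_\ell$ for which the first $m$ columns $V$ of $TG^{-1}$ have rank $m$.

Write $GC=\left[\begin{smallmatrix}\tilde A\\ \tilde H\end{smallmatrix}\right]$. We restore the companion structure, as is done in backward error analysis \cite{DLPV}. The map $N\mapsto HN$, from polynomials of degree at most $k-1$ to polynomials of degree at most $k$, is onto. This is the chain argument in Lemma~\ref{lem:blocks}(d) with $c=k-1$. Its kernel therefore varies continuously when $H$ is perturbed. So there is $\tilde S$, tending to $I$ as $G\to I$, with $\tilde H\tilde S\Lambda=0$.

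Put $\tilde P=\tilde A\tilde S\Lambda$, which tends to $P$. By Lemma~\ref{lem:factor},
\[
GC\tilde S=\begin{bmatrix}I_m&B_1\\0&B_2\end{bmatrix}C_{\tilde P},\qquad B_2H=\tilde H\tilde S .
\]
Here $B_2$ tends to $I$. Hence, for $G$ near $I$, we have $C_{\tilde P}\sim C$. So $\tilde P\in\mathcal O(P)$ and (A) holds for $\tilde P$. Finally,
\[
MS\tilde S\Lambda=TG^{-1}\,GC\tilde S\Lambda=V\tilde P ,
\]
which is (B) for $\tilde P$.
\end{proof}

\section{Kronecker forms of strong g-linearizations}

\subsection{Classification by minimal indices}

We need two combinatorial lemmas, which are proved in the appendix. The first is a form of the weighted dominance criterion of \cite{Hey,SS}.

\begin{lemma}\label{lem:onto}
If $b\trianglelefteq a$, there is a surjection $\bigoplus_i\Pi_{a_i}\to\bigoplus_j\Pi_{b_j}$ whose $(j,i)$ entry is multiplication by a polynomial of degree at most $b_j-a_i$.
\end{lemma}

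To \emph{dissolve} an entry $t$ of a list of positive integers means to delete it and to replace some of the other entries $\nu_i$ by $\nu_i+\delta_i$, where $\delta_i\ge0$, $\sum\delta_i=t$ and $\nu_i+\delta_i\ge t$.

\begin{lemma}\label{lem:dissolve}
Let $a,b$ be lists of positive integers with $b\trianglelefteq a$ and $|a|=|b|$. Then $b$ is obtained from $a$ by dissolving, in this order, entries $t_1\ge t_2\ge\dots\ge t_p$ that form a sublist of $a$.
\end{lemma}

The next lemma is the case of the row completion problem \cite{DS} that we use. We include a direct proof.

\begin{lemma}\label{lem:order}
Let $M$ and $M'$ have the same number of columns and the same elementary divisors. Let their left minimal indices be $a,a'$ and their right minimal indices be $c,c'$. Then $M\succeq M'$ if and only if $a'\trianglelefteq a$ and $c+1\trianglelefteq c'+1$.
\end{lemma}

\begin{proof}
Take both pencils in Kronecker form over $\mathbb C$, and let $(T,S)$ be a map with $S$ nonsingular. Consider the sum of the domains of all blocks other than the left blocks of index at most $t$. By (H1) and (H2), $S$ takes this subspace for $M$ into the same subspace for $M'$. Comparing codimensions gives $\sigma_t(a')\le\sigma_t(a)$. Similarly, $S$ takes the right blocks with at most $t$ columns into right blocks with at most $t$ columns. This gives $\sigma_t(c+1)\le\sigma_t(c'+1)$.

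Conversely, Lemma~\ref{lem:onto} provides surjections
\[
G:\bigoplus\Pi_{a_i}\to\bigoplus\Pi_{a'_j},\qquad G':\bigoplus\Pi_{c'_j+1}\to\bigoplus\Pi_{c_i+1}.
\]
Counting columns shows that their kernels have the same dimension $g$. By (H1), $S_0=G\oplus I\oplus G'^T$ is the second component of a map $M\to M'$. Its kernel is $\ker G$, and the annihilator of its range is $\ker G'$.

Define $\alpha(f)=\sum_iz^{a_1+\dots+a_{i-1}}f_i$ on $\bigoplus\Pi_{a_i}$, and define $\alpha'$ on $\bigoplus\Pi_{c'_j+1}$ in the same way. Both maps are injective. For almost every choice of points $z_1,\dots,z_g$, evaluation at these points is bijective on $\alpha(\ker G)$ and on $\alpha'(\ker G')$. The bilinear form
\[
\sum_{l=1}^g\alpha(f)(z_l)\,\alpha'(f')(z_l)
\]
is then nondegenerate on $\ker G\times\ker G'$. By (H3), it defines the second component $S_1$ of a map from the left blocks of $M$ to the right blocks of $M'$. Since $S_1$ induces a bijection from the kernel of $S_0$ to its cokernel, $S_0+\tau S_1$ is nonsingular for small $\tau\ne0$.
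\end{proof}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $P\ne0$ be an $m\times n$ matrix polynomial of grade $k\ge2$, with left minimal indices $\eta$ and right minimal indices $\epsilon$. Let $M$ be any strong g-linearization of $P$, with left minimal indices $\mu$ and right minimal indices $\gamma$. Consider the conditions
\begin{equation}\label{three}
\mu\trianglelefteq\eta,\qquad \epsilon+k\trianglelefteq\gamma+1,\qquad h(M)\ge h(P).
\end{equation}
\begin{itemize}
\item[(a)] If $M$ occurs for $P$, then \eqref{three} holds.
\item[(b)] If $m\ge n$, then $M$ occurs for $P$ if and only if \eqref{three} holds. In that case $\gamma=\epsilon+k-1$ and $|\mu|=|\eta|$.
\item[(c)] For any $m$ and $n$, there is an open dense subset of $\mathcal O(P)$ for whose members the strong g-linearizations that occur are exactly those satisfying \eqref{three}.
\end{itemize}
\end{theorem}

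\begin{proof}
By Lemma~\ref{lem:order}, the first two conditions in \eqref{three} are equivalent to (A). So (a) follows from Theorem~\ref{thm:dense}. So does (c), since only finitely many Kronecker forms of strong g-linearizations are possible. It remains to assume $m\ge n$ and \eqref{three}, and to verify (B) over $\mathbb C$.

By (A), $M\sim TC$ for some $T$. The pencils $TC$ and $C$ have the same normal rank, and hence the same right null space. Thus $\gamma=\epsilon+k-1$, and counting columns gives $|\mu|=|\eta|$.

Put $h=h(P)$, and write $P=G\left[\begin{smallmatrix}P_0\\0\end{smallmatrix}\right]$, where $G$ is nonsingular and $P_0$ has $h$ rows. Let $C_0$ be the companion form of $P_0$, and let $\mathcal W_0=\mathbb C^h\oplus0$ be the kernel of the corresponding projection $\theta$. The Kronecker form of $C_0$ is that of $C$ without its zero rows.

Apply Lemma~\ref{lem:dissolve} to the positive entries of $\eta$ and $\mu$. Let $\nu^{(j)}$ be the list after $j$ of the $p$ dissolutions. Each dissolution removes one entry, so
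\begin{equation}\label{steps}
p=h(C_0)-h(M)=h+(k-1)n-h(M)\le(k-1)n .
\end{equation}
For $j=0,\dots,p$ we construct a matrix $T_j$ of full row rank with these properties:
\begin{itemize}
\item its kernel $K_j$ has dimension $j$, and $K_j\cap\mathcal W_0=0$;
\item $C_j=T_jC_0$ has the regular part and the right blocks of $C_0$, and has left minimal indices $\nu^{(j)}$.
\end{itemize}
Take $T_0=I$. Suppose that $T_j$ has been found for some $j<p$, and put $t=t_{j+1}$. Call a nonzero vector $s$ in the codomain of $C_j$ \emph{admissible} if factoring out $s$ gives the Kronecker form required of $C_{j+1}$. It is enough to find an admissible $s\notin T_j\mathcal W_0$, for then we can take $K_{j+1}=T_j^{-1}(\mathbb Cs)$.

\emph{Step 1: admissible vectors.} Suppose that the dissolution replaces the entries $\nu_i$ by $\nu_i+\delta_i$. Let $f$ be any monic polynomial of degree $t$ with distinct roots. Factor it as $f=\prod_if_i$ with $\deg f_i=\delta_i$. By (H1), the rule
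\[
(g_0,(g_i))\longmapsto(f_ig_i-g_0)_i
\]
is a map $\E_t\oplus\bigoplus_i\E_{\nu_i}\to\bigoplus_i\E_{\nu_i+\delta_i}$. In an element of its kernel, $g_0$ is divisible by $f$. On the domains $\deg g_0<t$, so the map is injective there, and it is bijective by a dimension count. On the codomains its kernel is spanned by $s_f=(f,(f/f_i)_i)$, and it is onto by a dimension count. Hence $s_f$ is admissible.

\emph{Step 2: their span.} Automorphisms of $C_j$ preserve admissibility. Doubling the block $\E_t$ shows that $s_f+(f,0)$ is admissible. If $\varphi$ is a map from $\E_t$ to any other block, then the automorphism $I+\varphi$ shows that $s_f+\varphi(f)$ is admissible. The polynomials $f$ span $\Pi_{t+1}$. So the span of the admissible vectors contains the image, in the codomain, of every map $\E_t\to C_j$. Suppose, for a contradiction, that this span lies in $T_j\mathcal W_0$.

\emph{Step 3: the case $t=1$.} Write $C_j=\lambda X+Y$. Every vector $u$ in its domain gives a map $\E_1\to C_j$ whose image is spanned by $Xu$ and $Yu$. As $C_j$ has no zero left minimal index, $T_j\mathcal W_0$ is the whole codomain. But its codimension is $(k-1)n-j$, which is positive by \eqref{steps}.

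\emph{Step 4: the case $t\ge2$.} Let $U$ be the sum of the domains of the left blocks of $C_j$ with index at least $t$. By (H1), $C_j[U]\subseteq T_j\mathcal W_0$. Hence $C_0[U]\subseteq\mathcal W_0+K_j$, and applying $\theta$ gives $\dim H[U]\le j$. The two coefficients of $H$ have no common null vector, so $\dim U\le2\dim H[U]\le2j$.

On the other hand, $\nu^{(j)}\trianglelefteq\eta$ by Lemma~\ref{lem:order}, and the two lists have the same sum. Therefore
\[
\dim U=\sum_{\nu_i^{(j)}\ge t}\nu_i^{(j)}\ \ge\ \sum_{\eta_i\ge t}\eta_i\ \ge\ t_1+\dots+t_{j+1}\ \ge\ 2(j+1).
\]
This contradiction completes the construction.

The pencil $M$ is strictly equivalent to $C_p$ with zero rows appended. Since $T_p$ is injective on $\mathcal W_0$, we obtain $MS\Lambda=V_0P_0$ for some $S$ and some $km\times h$ matrix $V_0$ of rank $h$. Extend $V_0$ to a $km\times m$ matrix $[V_0\ V_1]$ of rank $m$. Then $V=[V_0\ V_1]G^{-1}$ satisfies (B).
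\end{proof}

For $m\geq n$ and full $Z$-rank, the left minimal indices of $P$ are recovered by deleting $(k-1)(m-n)$ zeros from those of the pencil \cite[Theorem 4.6]{DB}. We can now say when the rank hypothesis in this rule is superfluous.

\begin{corollary}
Let $m\ge n$. This rule is correct for every strong g-linearization in $\LL_1(P)$ with nonzero ansatz vector if and only if $P$ has at most one positive left minimal index.
\end{corollary}

\begin{proof}
If $\eta$ has at most one positive entry, then $\mu\trianglelefteq\eta$ and $|\mu|=|\eta|$ force $\mu$ to have the same positive entries. Otherwise, replace two positive entries by their sum and a zero. The resulting strong g-linearization has $h(M)=h(P)+(k-1)n-1$, and so it satisfies \eqref{three}.
\end{proof}

\begin{example}
Let $k=2$ and $P=[1,\ 2\lambda,\ \lambda^2]^T$, so that $\eta=(1,1)$. The pencil
\[
\begin{bmatrix}0&1\\1&\lambda\\ \lambda&0\end{bmatrix},
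\]
followed by three zero rows, lies in $\LL_1(P)$ with $v=e_1$ and $Z=0$. It is a strong g-linearization whose only positive left minimal index is $2$.

For $P\otimes I_2$ we have $\eta=(1,1,1,1)$. The strong g-linearization whose only positive left minimal index is $4$ satisfies the first two conditions in \eqref{three}. It does not occur, since $h(M)=5<6=h(P\otimes I_2)$. So the third condition is not redundant.
\end{example}

\subsection{The broad case and symbolic determinants}

\emph{Symbolic determinant identity testing} is the following problem, which goes back to Edmonds \cite{Edm}. Given $B_1,\dots,B_q\in\mathbb Q^{s\times s}$, decide whether $B(g)=\sum_ig_iB_i$ is nonsingular for some $g$. It can be solved by random substitution, while a deterministic polynomial-time algorithm would imply circuit lower bounds \cite{KI}. The next theorem shows that the hypothesis $m\ge n$ in Theorem~\ref{thm:main}(b) is essential.

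\begin{theorem}\label{thm:hard}
For $P$ and $M$ with rational coefficients, deciding whether $M$ occurs for $P$ is polynomial-time equivalent to symbolic determinant identity testing. This remains true when $k=2$, $r=m<n$, and $M$ is a strong g-linearization satisfying \eqref{three}. Moreover, there are two $4\times7$ quadratic polynomials with the same eigenstructure, and a strong g-linearization that occurs for only one of them.
\end{theorem}

\begin{proof}
Compute a basis of the space of maps $([V\ B],S):C\to M$, and write a general map as a combination with variable coefficients. Let $\tau$ and the entries of an $m\times km$ matrix $W$ be further variables. By Theorem~\ref{thm:criterion}, $M$ occurs exactly when the determinant of
\[
S\oplus\begin{bmatrix}\tau I_{km}&V\\ W&0\end{bmatrix}
\]
is not identically zero. This gives one reduction.

For the other, let $B(g)$ be given. By adding zero matrices $B_i$ and, if necessary, a diagonal block $g_1I$, we may assume that $q=2s+1$. Let $D_j$ be the $s\times q$ matrix for which $D_jg$ is the $j$th column of $B(g)$. Let $P$ be the quadratic polynomial that sends $(\xi_0,\dots,\xi_s,y)\in(\F^q)^{s+1}\oplus\F^s$ to the vector with components
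\[
\xi_j-\lambda^2\xi_{j-1}\quad(1\le j\le s),\qquad y-\lambda\sum_{j=1}^sD_j\xi_{j-1}.
\]
Then $m=sq+s$ and $n=m+q$.

The columns belonging to $\xi_1,\dots,\xi_s,y$ form a unimodular matrix. So $r=m$ and $P$ has no finite eigenvalues. In the reversal, elimination of $\xi_0,\dots,\xi_{s-1}$ leaves $\lambda^2[\,*\ \ I_s]$ with $*$ polynomial. So $P$ has $s$ infinite elementary divisors, all of degree two. The vectors
\[
x_g(\lambda)=\Bigl(g,\ \lambda^2g,\ \dots,\ \lambda^{2s}g,\ \sum_{j=1}^s\lambda^{2j-1}D_jg\Bigr)
\]
are right null vectors of $P$. They form a minimal basis when $g$ runs through any basis of $\F^q$. Thus the eigenstructure of $P$ depends only on $s$, and $C$ is strictly equivalent to the direct sum of $q$ blocks $\E_q^T$ and a regular part.

Let $M$ be obtained from this direct sum by deleting the $q$ rows of one block $\E_q^T$, which leaves $q+1$ zero columns. Then $M$ is $2m\times2n$ of normal rank $2m$, so it is a strong g-linearization of $P$. It satisfies $C\succeq M$ and $h(M)=2m$, and hence \eqref{three}.

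For $g\ne0$, let $U_g$ be the span of the coefficients of $\Lambda x_g$, and put $\mathcal R_g=C[U_g]$. These are the domain and codomain of a block $\E_q^T$ of $C$, so $\dim\mathcal R_g=q$. We claim that
\begin{equation}\label{claim}
M\text{ occurs for }P\iff\mathcal R_g\cap\mathcal W=0\ \text{ for some }g\ne0 .
\end{equation}
If $\mathcal R_g\cap\mathcal W=0$, there is a matrix $T$ of the form \eqref{TC} with $v=e_1$ and kernel $\mathcal R_g$. Then $TC\sim M$.

Conversely, let $TC\sim M$, with $T$ as in \eqref{TC} and $v\ne0$. Since $h(M)=2m$, the matrix $T$ is onto and $\dim\ker T=q$. Each $\Lambda x_g$ is a right null vector of $TC$ of degree at most $q$. Its component in each of the $q-1$ blocks $\E_q^T$ of $TC$ is a constant multiple of the minimal null vector of that block. These $q-1$ constants depend linearly on $g\in\F^q$, so they all vanish for some $g\ne0$. For this $g$, the vector $\Lambda x_g$ is supported on the zero columns. Hence $\mathcal R_g\subseteq\ker T$, and $\ker T$ meets $\mathcal W$ trivially. This proves \eqref{claim}.

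Finally, $\theta\mathcal R_g=H[U_g]$ is the span of the coefficients of $x_g$. The even coefficients are $s+1$ independent vectors in the $\xi$-coordinates. The odd coefficients are the columns of $B(g)$ in the $y$-coordinates. Therefore
\[
\dim\theta\mathcal R_g=s+1+\rank B(g).
\]
This equals $q=\dim\mathcal R_g$ exactly when $B(g)$ is nonsingular. By \eqref{claim}, $M$ occurs if and only if some $B(g)$ is nonsingular. For the last assertion take $s=1$ and $q=3$, first with $B(g)=g_1$ and then with $B(g)=0$.
\end{proof}

\section{Conclusion}

For a nonzero polynomial of grade at least two and any shape, we have characterized the Kronecker forms that occur in $\LL_1(P)$ with nonzero ansatz vector. For broad polynomials, the conclusions of Das and Bora on genericity, recovery and trimming hold, with modified recovery rules, on the subspace $\mathbb S(P)$. For strong g-linearizations, the conditions \eqref{three} are a complete answer when $m\ge n$. When $m<n$, they are a complete answer on an open dense part of each set $\mathcal O(P)$, and no condition on eigenstructures alone can cover all polynomials. We have not studied the backward stability of the pencils in $\mathbb S(P)$.

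\section{Appendix: Proofs of Lemmas~\ref{lem:onto} and~\ref{lem:dissolve}}

\begin{proof}[Proof of Lemma~\ref{lem:onto}]
Discard zero entries and sort both lists increasingly. Starting from $1$, lay out consecutive intervals of integers $I_i$ of lengths $a_i$. Do the same with intervals $J_j$ of lengths $b_j$. If $x\in J_j$, then $x\le\sigma_{b_j}(b)\le\sigma_{b_j}(a)$, so $x$ lies in an interval $I_i$ with $a_i\le b_j$. In particular, no $I_i$ extends beyond both ends of a $J_j$.

Let the $(j,i)$ entry be zero if $I_i\cap J_j=\emptyset$. Otherwise let it be
\[
\begin{cases}
z^{\min I_i-\min J_j}&\text{if }I_i\subseteq J_j,\\
1&\text{if $I_i$ extends beyond the left end of $J_j$},\\
z^{b_j-a_i}&\text{if $I_i$ extends beyond the right end of $J_j$}.
\end{cases}
\]
Identify $z^l\in\Pi_{b_j}$ with the point $\min J_j+l$. Call this monomial \emph{inner}, \emph{initial} or \emph{final} according to which of the three cases holds for the interval $I_i$ containing that point. All inner monomials lie in the range.

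Suppose that $I_i$ extends beyond the right end of $J_j$, and put $e=|I_i\cap J_j|$. The image of $z^l\in\Pi_{a_i}$ is $z^{b_j-a_i+l}$ in component $j$, plus $z^l$ in component $j+1$ if that component exists. For $l<a_i-e$, the first term is not final and the second is initial. For $l\ge a_i-e$, the first term is final and the second is not initial. All initial and final monomials arise in this way.

The first component has no initial monomials. So induction on increasing $j$ shows that all initial monomials lie in the range. Induction on decreasing $j$ then shows the same for the final monomials.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dissolve}]
We use induction on the length of $a$, the empty case being trivial. If $a$ and $b$ have a common entry, remove it from both and apply the induction hypothesis. Otherwise let $t=\min a$. The relation $b\trianglelefteq a$ then shows that all entries of $b$ exceed $t$. Let $a'$ be $a$ with one entry $t$ removed.

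Starting from $\nu=b$ and $e=t$, we repeatedly lower $e$ and one entry of $\nu$ by one. We maintain the property that
\[
\phi(u)=e+\sigma_u(a')-\sigma_u(\nu)
\]
is nonnegative for all $u\ge0$ and zero for large $u$. This holds at the start.

If $e\ge1$, let $u_0$ be the least zero of $\phi$. Then $u_0\geq1$, because $\phi(0)=e$. The positive number $\phi(u_0-1)$ equals $u_0$ times the difference between the multiplicities of $u_0$ in $\nu$ and in $a'$. Hence $\nu$ has an entry $u_0$, and $\phi(u_0-1)\ge u_0$. Lower this entry and $e$ by one. Then $\phi(u)$ is unchanged for $u\ge u_0$, drops by $u_0$ at $u=u_0-1$, and drops by one for smaller $u$. So the property is preserved.

When $e=0$, we have $\nu\trianglelefteq a'$, $|\nu|=|a'|$, and $\nu_i=b_i-\delta_i>0$ with $\delta_i\ge0$ and $\sum\delta_i=t$. By induction, $\nu$ is obtained from $a'$ by dissolving a nonincreasing sequence of entries of $a'$, all of which are at least $t$. Dissolving $t$ as the last step gives $b$.
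\end{proof}

\end{document}
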